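# Two cells suffice: a short proof of Lindsay's breakdown theorem for minimum disparity estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindsay (1994) proved that minimum disparity estimators in discrete models have asymptotic strong breakdown point at least $\frac12$. His hypotheses are that the generator of the disparity is strictly convex, finite at empty cells and sublinear at infinity, and that the model meets certain continuity, uniqueness and compactness conditions. A short proof is given under the same hypotheses. The disparity is rewritten as an increasing concave affinity, and one tangent-line bound is applied to a set and to its complement. An appendix gives a short proof of the companion theorem on an asymptotically normal root of the estimating equation. It assumes a residual adjustment function with bounded continuous derivative, together with smoothness, moment, tail and nonsingularity conditions.

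*Key words and phrases.* Breakdown point, disparity, affinity, minimum Hellinger distance, efficiency.

## 1. Introduction

An estimator can be fully efficient at a model and still withstand heavy contamination. Beran (1977) and Simpson (1987) made this case for minimum Hellinger distance, and Lindsay (1994) extended it to a large class of disparity measures. His principal robustness theorem, Proposition 22, concerns a model density contaminated by a point mass that moves off to infinity. Under the assumptions restated in Sections 2 and 3 below, if that mass is less than $\frac12$, the estimate converges to the uncontaminated parameter value. Our purpose is to give a simpler proof of this theorem.

The difficulty is to rule out a global minimum at a remote parameter value. Lindsay does this in his Lemma 20 and Appendix C. He introduces a likelihood ratio set, estimates its probability under two distributions, splits the disparity into three sums, and passes to the limit in both the outlier and a truncation level.

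Park and Basu (2004) show that the estimate stays bounded under three asymptotic singularity conditions, by studying the limit of the disparity along divergent and along bounded parameter sequences. Roy, Sarkar, Ghosh and Basu (2023) adapt that approach to other divergences, and Roy, Basu, Ghosh and Basu (2026) obtain breakdown bounds for a still wider family.

The closest antecedent of our argument is the Hellinger bound of Simpson (1987), which is expressed through the affinity $\sum\sqrt{pm}$. A recent affinity argument for the Hellinger case appears in Deng and Vidyashankar (2025, Lemma 14.4). We use the corresponding affinity for a general disparity. The inequality that we apply to it is a form of the classical convexity inequality for $f$-divergences [Csiszár (1963)]. The compactness condition, the two values to be compared and the closing convergence argument are Lindsay's. What we contribute is the observation that a bound on two cells replaces his Lemma 20 and its proof. The bound holds for every contaminating density, so no limit in the outlier is needed at that step.

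We follow Lindsay's notation. The sample space $\mathbf X$ is countable, and we take it to be $\{0,1,2,\ldots\}$ or an initial segment. The model consists of strictly positive densities $m_\beta(x)$, where $\beta$ ranges over a subset $\Omega$ of a Euclidean space. For a nonnegative function $p$ and a set $\mathbf E$, write $p(\mathbf E)=\sum_{x\in\mathbf E}p(x)$. Let $G$ be continuous and strictly convex on $[-1,\infty)$, with $G(0)=0$. The disparity it generates is

$$
\rho(p,m_\beta)=\sum m_\beta(x)\,G\!\left(\frac{p(x)}{m_\beta(x)}-1\right),
$$

and $T(p)$ denotes a global minimizer over $\beta$. We allow $p$ to have total mass less than 1.

**Example 1.** For $G(\delta)=1-\sqrt{1+\delta}$, the estimator maximizes $\sum\sqrt{p\,m_\beta}$. Let $p$ be $m_{\beta_0}$ with a fraction $\varepsilon$ of contamination. At $\beta_0$ the sum is at least $\sqrt{1-\varepsilon}$. Now suppose that some set $\mathbf S$ has $m_{\beta_0}(\mathbf S^c)\le\gamma$ and $m_\beta(\mathbf S)\le\gamma$. The Cauchy–Schwarz inequality on $\mathbf S$ and on $\mathbf S^c$ shows that the sum at $\beta$ is at most $\sqrt\gamma+\sqrt{\varepsilon+\gamma}$. If $\varepsilon<\frac12$ and $\gamma$ is small, such a $\beta$ cannot be the maximizer.

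Section 2 finds the replacement for Cauchy–Schwarz, and Section 3 proves the theorem. The Appendix treats the limiting distribution and is independent of both.

## 2. Disparities as affinities

The condition on the generator is Lindsay's Assumption 10.

**Assumption 1.** *The value $G(-1)$ is finite, and $G(\delta)=o(\delta)$ as $\delta\to\infty$.*

Define

$$
\varphi(r)=G(-1)-G(r-1),\qquad \Phi(p,m)=\sum m(x)\,\varphi\!\left(\frac{p(x)}{m(x)}\right).
$$

Then $\rho=G(-1)-\Phi$, so minimizing the disparity is the same as maximizing the *affinity* $\Phi$.

The function $\varphi$ is strictly concave on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi(r)/r\to0$ as $r\to\infty$. A concave function that decreases anywhere eventually lies below a line of negative slope, so $\varphi$ is nondecreasing. Strict concavity then makes it strictly increasing. In particular, $\Phi(p,m)$ increases with $p$.

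**Lemma 2.** *Under Assumption 1, if $p(\mathbf E)\le v$ and $m(\mathbf E)\le w$, where $v,w>0$, then*

$$
\sum_{x\in\mathbf E}m(x)\,\varphi\!\left(\frac{p(x)}{m(x)}\right)\le w\,\varphi(v/w).
$$

**Proof.** Let $c_0+c_1r$ be a tangent (supporting) line to $\varphi$ at $r=v/w$. It lies above $\varphi$, so $c_0\ge\varphi(0)=0$. Also $c_1\ge0$, because $\varphi$ increases. The sum is therefore at most $c_0m(\mathbf E)+c_1p(\mathbf E)\le c_0w+c_1v=w\varphi(v/w)$. $\square$

## 3. The breakdown point

### 3.1. Outlier sequences

Fix a density $d$ and a level $0<\varepsilon<1$. With $\chi_\xi$ denoting the unit mass at $\xi$, put

$$
d^*_\varepsilon=(1-\varepsilon)d,\qquad d_j=d^*_\varepsilon+\varepsilon\chi_{\xi_j}.
$$

Lindsay calls $\{\xi_j\}$ an *outlier sequence* when $d(\xi_j)\to0$ and $d_j(\xi_j)/m_\beta(\xi_j)\to\infty$. Since $m_\beta$ is positive and summable, this means simply that $\xi_j\to\infty$.

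**Definition 3.** The *strong breakdown point* at $d$ is the supremum of the levels $\varepsilon$ at which $T(d_j)\to T(d^*_\varepsilon)$ along every outlier sequence. It is called *asymptotic* when $d$ is a model density.

The next three conditions are Lindsay's Assumptions 17, 18 and 19.

**Assumption 4.** *The functions $\beta\mapsto\rho(d_j,m_\beta)$ and $\beta\mapsto\rho(d^*_\varepsilon,m_\beta)$ are continuous, and the second has exactly one minimizer, $b^*$.*

**Assumption 5.** *On each compact parameter set containing $b^*$, $\rho(d_j,m_\beta)\to\rho(d^*_\varepsilon,m_\beta)$ uniformly.*

**Assumption 6.** *For each $\gamma\in(0,1)$, some set $\mathbf S$ with $d(\mathbf S^c)\le\gamma$ makes $\mathbf C=\{\beta:m_\beta(\mathbf S)\ge\gamma\}$ compact.*

### 3.2. The two-cell bound

We first show that a model density which nearly avoids $d$ can gain little more than $\varphi(\varepsilon)$ from the contamination.

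**Lemma 7.** *Under Assumption 1, let $\gamma>0$ and suppose that $m_\beta(\mathbf S)\le\gamma$ and $d(\mathbf S^c)\le\gamma$. Then, for every density $k$,*

$$
\Phi\big((1-\varepsilon)d+\varepsilon k,\;m_\beta\big)\le\gamma\,\varphi(1/\gamma)+\varphi(\varepsilon+\gamma).\tag{1}
$$

*The right side tends to $\varphi(\varepsilon)$ as $\gamma\to0$.*

**Proof.** Apply Lemma 2 on $\mathbf S$ with $(v,w)=(1,\gamma)$ and on $\mathbf S^c$ with $(v,w)=(\varepsilon+\gamma,1)$, and add. The limit follows from $\varphi(r)/r\to0$ and continuity. $\square$

### 3.3. Convergence of the estimator

Part (ii) of the following theorem is Lindsay's Proposition 22. Part (i) is the criterion for a general $d$ that he draws from his Lemma 20.

**Theorem 8.** *Suppose that Assumptions 1, 4, 5 and 6 hold.*

(i) *If $\rho(d^*_\varepsilon,m_{b^*})<G(\varepsilon-1)$, then each $\rho(d_j,m_\beta)$ attains its minimum over $\Omega$, and every sequence of minimizers converges to $b^*$.*

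(ii) *If $d=m_{\beta_0}$, then $b^*=\beta_0$, and the condition in (i) holds for $\varepsilon<\frac12$. Hence, if the assumptions hold for all such $\varepsilon$ and all outlier sequences, the asymptotic strong breakdown point is at least $\frac12$.*

**Proof.** Write $L_j(\beta)=\Phi(d_j,m_\beta)$ and $L(\beta)=\Phi(d^*_\varepsilon,m_\beta)$. Then $L_j\ge L$, because $d_j\ge d^*_\varepsilon$.

(i) The condition says that $L(b^*)>\varphi(\varepsilon)$. Choose $\gamma\in(0,1)$ so that the right side of (1) is less than $L(b^*)$, and take $\mathbf S$ and $\mathbf C$ from Assumption 6. By (1),

$$
L_j(\beta)<L(b^*)\le L_j(b^*)\qquad\text{for all }\beta\notin\mathbf C\text{ and all }j.
$$

Thus $b^*\in\mathbf C$, the continuous function $L_j$ attains its global maximum, and every maximizer $b_j$ lies in the compact set $\mathbf C$. By Assumption 5, $\eta_j=\sup_{\mathbf C}|L_j-L|\to0$, and

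$$
L(b_j)\ge L_j(b_j)-\eta_j\ge L_j(b^*)-\eta_j\ge L(b^*)-\eta_j .
$$

Every cluster point of $\{b_j\}$ therefore maximizes $L$, and so equals $b^*$. Hence $b_j\to b^*$.

(ii) Lemma 2 with $\mathbf E=\mathbf X$ gives $L(\beta)\le\varphi(1-\varepsilon)=L(\beta_0)$, so $b^*=\beta_0$. For $\varepsilon<\frac12$ we have $\varphi(1-\varepsilon)>\varphi(\varepsilon)$, which is the condition in (i). $\square$

This completes the proof of the breakdown theorem.

## 4. Concluding remarks

### 4.1. Other contaminations

The set in Lemma 7 may depend on $\beta$. The choice $\mathbf S=\{d>m_\beta\}$ gives

$$
m_\beta(\mathbf S)+d(\mathbf S^c)=\sum\min(d,m_\beta).
$$

Keep Assumption 1, let $d=m_{\beta_0}$ and $\varepsilon<\frac12$, and choose $\gamma$ so that the right side of (1) is less than $\varphi(1-\varepsilon)$. Whatever the contaminating density $k$, the affinity at $\beta_0$ is at least $\varphi(1-\varepsilon)$. So every minimum disparity estimate $b$ satisfies $\sum\min(m_{\beta_0},m_b)>\gamma$.

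If this overlap tends to zero as $|b|\to\infty$, the estimates are bounded uniformly in $k$. This recovers the discrete form of the Park–Basu theorem [see González, Minuesa and del Puerto (2015), Theorem 7(i)], without its two conditions on the contaminating sequence. That theorem allows $G(\delta)/\delta$ any finite limit $c$. Subtracting $c\delta$ from $G$ reduces this case to Assumption 1 and does not change the disparity between two densities.

### 4.2. Checking the assumptions

Suppose that Assumption 1 holds and that each $m_\beta(x)$ is continuous in $\beta$. Lemma 2 then verifies both the continuity in Assumption 4 and Assumption 5.

For continuity, the terms of $\Phi(p,m_\beta)$ with $x>N$ sum to at most $\varphi(p\{x>N\})$. The series therefore converges uniformly in $\beta$.

For Assumption 5, note that $L_j$ and $L$ differ only in the cell $\xi_j$. On a compact set $\mathbf B$ we thus have $0\le L_j-L\le w_j\varphi(1/w_j)$, where $w_j=\sup_{\mathbf B}m_\beta(\xi_j)$. Dini's theorem, applied to the partial sums of $\sum m_\beta(x)=1$, gives $w_j\to0$.

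## APPENDIX

## Asymptotic normality of a root

The efficiency half of Lindsay's case rests on his Theorems 23 and 33. They concern the estimating equation

$$
\sum A\big(\delta(x)\big)\nabla m_\beta(x)=0,\qquad \delta(x)=\frac{p(x)}{m_\beta(x)}-1,\tag{2}
$$

where $A$ is the residual adjustment function. His proof converts the remainders to Hellinger residuals and expands the disparity to third order. Both steps can be avoided.

From his paper we keep the summability condition, which builds on Simpson (1987), and the subtraction of $A(-1)$, which he uses for computation in his Section 8.1. The root is obtained by the standard inverse function argument [compare Foutz (1977)]. Like Lindsay's, our theorem concerns a root of (2), and it excludes Hellinger distance, for which $A'$ is unbounded. For results on the minimizer itself, see Kuchibhotla and Basu (2017).

Let $d_n$ be the empirical density of an independent sample $X_1,\ldots,X_n$ from a density $t$, which need not belong to the model. Put $u=\nabla\log m_\beta$. Fix an interior point $\beta_t$ of $\Omega$, let $\delta_t=t/m_{\beta_t}-1$, and define

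$$
\psi(x)=A'(\delta_t(x))\,u(x;\beta_t),\qquad V=\operatorname{Var}_t\psi(X),
$$

$$
J=E_t\big[A'(\delta_t)\,uu^{\top}\big]-\sum A(\delta_t)\,\nabla^2m_{\beta_t},
$$

with $u$ evaluated at $\beta_t$.

**Assumption 9.** *The function $A$ is continuously differentiable on $[-1,\infty)$, with $A(0)=0$, $A'(0)=1$ and $|A'|\le c$ for some constant $c$.*

**Assumption 10.** *For some closed ball $\mathbf B\subset\Omega$ centered at $\beta_t$, the following hold.*

(a) *Each $m_\beta(x)$ is twice continuously differentiable on $\mathbf B$, with $\sum\nabla m_\beta=0$ on $\mathbf B$ and $\sum\nabla^2m_{\beta_t}=0$.*

(b) *On $\mathbf B$, $|u|^2+\|\nabla u\|\le W(x)$, where $E_tW<\infty$.*

(c) $\sum\sqrt{t(x)}\,|u(x;\beta_t)|<\infty$.

(d) *The point $\beta_t$ solves (2) for $p=t$, and $J$ is nonsingular.*

**Remark A.** These conditions follow from Lindsay's. Assumption 9 is implied by his Assumptions 1 and 24. Part (a) is among the likelihood regularity conditions in his Assumption 31, and (c) is his Assumption 28. Part (d) follows from his Assumption 30, together with the invertibility that his covariance formula presupposes.

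For (b), his Assumptions 31 and 32 supply a $t$-integrable $M$ that bounds every $|u_i|^3$ and every second derivative of $u_i$ near $\beta_t$. Then $|u_i|$ and $|u_i|^2$ are at most $1+M$. Taylor's formula with a small fixed step $h$ gives $|\partial u_i/\partial\beta_j|\le2(1+M)/h+hM/2$ on a smaller ball.

The matrix $J$ is the denominator of the influence function in his Proposition 1. Its second sum appears there with a plus sign, but the differentiation below gives a minus sign. That sum vanishes at the model.

**Theorem 11.** *Under Assumptions 9 and 10, there are estimators $\beta_n$ that solve (2) for $p=d_n$ with probability tending to 1 and satisfy*

$$
\sqrt n\,(\beta_n-\beta_t)\to N\big(0,\,J^{-1}VJ^{-1}\big)
$$

*in distribution. If $t=m_{\beta_t}$, the limiting covariance is the inverse of the Fisher information.*

**Proof.** Put $a(r)=A(r-1)-A(-1)$, so that $|a(r)|\le cr$. By (a), equation (2) is equivalent on $\mathbf B$ to $U(p,\beta)=0$, where

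$$
U(p,\beta)=\sum a(p/m_\beta)\,\nabla m_\beta .
$$

For $p=d_n$ this is a finite sum, since empty cells contribute nothing.

*The value at $\beta_t$.* In this step, $m$ and $u$ are evaluated at $\beta_t$. Let $q(x)=a'(t(x)/m(x))$. Let $q_n(x)$ be the slope of the chord of $a$ between $t(x)/m(x)$ and $d_n(x)/m(x)$, with $q_n(x)=q(x)$ if these points coincide. Since $U(t,\beta_t)=0$, we have exactly

$$
U(d_n,\beta_t)=\sum(d_n-t)\,\psi+\sum(q_n-q)(d_n-t)\,u.\tag{3}
$$

For each $x$, $|q_n(x)|\le c$ and $q_n(x)\to q(x)$ almost surely. So $e_n(x)=\{E[q_n(x)-q(x)]^2\}^{1/2}$ is at most $2c$ and tends to zero. Also $nE[d_n(x)-t(x)]^2\le t(x)$. By Cauchy–Schwarz, (c) and dominated convergence,

$$
\sqrt n\,E\Big|\sum(q_n-q)(d_n-t)\,u\Big|\le\sum e_n\sqrt t\,|u|\to0 .
$$

The first sum in (3) is the centered sample mean of $\psi(X_i)$, which has finite variance by (b). Hence

$$
\sqrt n\,U(d_n,\beta_t)\to N(0,V).\tag{4}
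$$

*The derivative.* Differentiating the finite sum gives $-\nabla U(d_n,\beta)=H(d_n,\beta)$, where

$$
H(p,\beta)=\sum\big\{p\,a'(p/m_\beta)\,uu^{\top}-a(p/m_\beta)\,\nabla^2m_\beta\big\}.
$$

By (a), $H(t,\beta_t)=J$. Each summand is uniformly continuous in $(p(x),\beta)\in[0,1]\times\mathbf B$. Because $\nabla^2m_\beta=m_\beta(uu^\top+\nabla u)$, its norm is at most $2c\,p(x)W(x)$.

By the strong law, $d_n(x)\to t(x)$ and $\sum_{x>N}d_nW\to\sum_{x>N}tW$ almost surely. The last sum tends to zero as $N\to\infty$. Splitting the series at $N$ therefore shows that $H(t,\cdot)$ is continuous on $\mathbf B$ and that

$$
\sup_{\beta\in\mathbf B}\|H(d_n,\beta)-H(t,\beta)\|\to0\quad\text{almost surely}.\tag{5}
$$

*The root.* Shrink $\mathbf B$ to a radius $r$ for which $\|I-J^{-1}H(t,\beta)\|\le\frac14$ throughout. By (4) and (5), with probability tending to 1 the map

$$
\beta\mapsto\beta+J^{-1}U(d_n,\beta)
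$$

has derivative of norm at most $\frac12$ on $\mathbf B$ and moves $\beta_t$ by at most $r/2$. On that event it is a contraction of $\mathbf B$ into itself, and we let $\beta_n$ be its fixed point. Off that event, set $\beta_n=\beta_t$.

The fixed point is a root, and $|\beta_n-\beta_t|\le2|J^{-1}U(d_n,\beta_t)|\to0$ in probability. On the same event,

$$
U(d_n,\beta_t)=J_n(\beta_n-\beta_t),
$$

where $J_n$ is the average of $H(d_n,\cdot)$ over the segment from $\beta_t$ to $\beta_n$. By (5) and continuity, $J_n\to J$ in probability. The limit law now follows from (4) and Slutsky's theorem.

If $t=m_{\beta_t}$, then $\delta_t=0$, and both $J$ and $V$ equal the Fisher information. $\square$
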